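\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Trading forward operators for measurements:\\ Limits on the ambient recovery of compressible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution of compressible objects can be learned from incomplete measurements. The AmbientFlow guarantee bounds the Wasserstein error by a multiple of the mean distance to the $k$-sparse vectors in $\R^n$. It needs a restricted isometry, hence $m\gtrsim k\log(n/k)$ measurements per object, and the multiple grows with the undersampling ratio. This work determines how far these requirements can be relaxed when each object is seen through one of $L$ fixed operators. We consider sparsity in an orthonormal basis, Euclidean approximation error, and exactly known measurement distributions. For $k\ge\log n$, the least number of measurements per object that achieves a sufficiently large constant multiple is shown to be
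\[
m\;\asymp\;k+\frac nL+\frac{k^2\log(n/k)}{k+\log L}.
\]
About $n/m$ operators therefore remove the dependence on the undersampling ratio, but even $e^{k}$ operators do not lower the order $k\log(n/k)$. Beyond that point, $m$ falls in inverse proportion to $\log L$ until it reaches order $k$. The lower bound holds for every choice of operators and every estimator. It comes from pairs of compressible distributions whose $L$ measurement distributions coincide exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

In computed imaging, collections of incomplete measurements are much easier to obtain than collections of objects. Ambient generative models make use of this by fitting an object distribution whose simulated measurements are distributed like the observed ones \citep{bora,daras,kelkar}. When the forward operator has a null space, many object distributions fit equally well, and further structure is needed to choose among them.

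AmbientFlow \citep{kelkar} uses compressibility for this purpose. Its recovery theorem states that, if both the true and the learned distribution lie close to the $k$-sparse vectors on average, then they are close to each other in Wasserstein distance. The theorem has two costs. The operator must satisfy the restricted isometry property (RIP), which takes on the order of $k\log(n/k)$ rows. In addition, the approximation error is amplified by a factor of order at least $\sqrt{n/m}$. Its authors suggest, as future work, letting the forward operator vary across the dataset.

There is reason to expect a large gain from doing so. With all one-dimensional projections available, a single measurement per object determines any distribution, by the Cram\'er--Wold theorem \citep{bora}. With $L$ generic operators, $m>k+n/L$ measurements identify the support of a given, exactly $k$-dimensional model, while $m\ge n/L$ is necessary \citep{tachella,survey}. No logarithm appears in these conditions. However, neither result controls the error when there are finitely many operators and the objects are only approximately sparse. Lower bounds for recovering individual objects do not settle the matter either, since a distribution may be recoverable when its samples are not.

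Three results are established here, for orthonormal sparsity, Euclidean approximation error and exactly known measurement distributions. First, a lower bound on the amplification factor is proved for an arbitrary family of $L$ operators. Second, for $k\ge\log n$ and $m\ge72k$, families are constructed that obey an upper bound of the same form. Third, for $k\ge\log n$, the two bounds are combined to find, up to constant factors and for every $L$, the number of measurements needed for bounded amplification. It consists of the two terms $k+n/L$ known from exact identification and a new term, $k^2\log(n/k)/(k+\log L)$.

Section~\ref{sec:bkd} recalls the measurement model and the AmbientFlow guarantee. The two bounds are stated in Section~\ref{sec:approach} and combined in Section~\ref{sec:results}. Section~\ref{sec:discussion} discusses related work and limitations, and the appendix contains the proofs.

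\section{Background}\label{sec:bkd}

\paragraph{Ambient measurements with several operators.}
Let $\HH=(H_1,\dots,H_L)$ be known real $m\times n$ matrices. Each observation consists of an index $\ell$ and a vector
\begin{equation}
\g=H_\ell\f+\mathbf n,\qquad \f\sim q_\f ,
\end{equation}
where $\ell$ is uniform and $\ell,\f,\mathbf n$ are independent. Every object is measured once. As in \citet{kelkar}, the noise distribution is known and its characteristic function is nonzero on a dense set. Two object distributions $p,q$ then give the same distribution of observations if and only if their images under every $H_\ell$ agree. In that case we write $p\sim_\HH q$.

\paragraph{The AmbientFlow guarantee.}
The sparsifying transform is taken to be orthonormal, so after a rotation it is the identity. Let $\Sp_k$ be the set of $k$-sparse vectors, and define the \emph{tails}
\[
\sigma_k(\x)=\min_{\vv\in\Sp_k}\|\x-\vv\|_2,\qquad \sigma_k(q)=\E_{\x\sim q}\,\sigma_k(\x).
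\]
Theorem~3.2 of \citet{kelkar} treats one operator $H$ with restricted isometry constant $\delta$. Its compressibility assumption is equivalent to $\sigma_k(q_\f)\le\epsilon'$. Given sufficient model capacity, it bounds the Wasserstein 1-distance of the population optimum $p_{\hat\theta}$ from the truth:
\begin{equation}\label{eq:source}
W_1(p_{\hat\theta}\,\|\,q_\f)\le\Big(1+\frac{\|H\|_2}{\sqrt{1-\delta}}\Big)(\epsilon+\epsilon').
\end{equation}
Here $\epsilon$ is the level of an $\ell_1$ constraint on the model's tail. The RIP is applied to differences of $k$-sparse vectors, so $\delta$ should be read as the constant of order $2k$. The proof uses only two properties of the optimum, namely $p_{\hat\theta}\sim_\HH q_\f$ and $\sigma_k(p_{\hat\theta})\le\epsilon$. We study the best constant that these two properties can give.

\begin{definition}[Amplification factor]\label{def:alpha}
The amplification factor $\alpha_k(\HH)$ is the least $\alpha\ge0$ such that
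\begin{equation}
W_1(p\,\|\,q)\le\alpha\,\big(\sigma_k(p)+\sigma_k(q)\big)
\end{equation}
for all distributions $p\sim_\HH q$ with finite first moments. It is $\infty$ if no such $\alpha$ exists.
\end{definition}

This quantity also limits every other learning method. Suppose that an estimator $\hat p$, given the exact distribution of the observations, satisfies $\E\,W_1(\hat p\,\|\,q_\f)\le K\sigma_k(q_\f)$ for all $q_\f$. It receives the same input from $p$ and $q$ whenever $p\sim_\HH q$. The triangle inequality then gives $K\ge\alpha_k(\HH)$.

\section{Approach}\label{sec:approach}

The amplification factor is bounded from below for all families of operators, and then from above for a constructed family.

\paragraph{Notation.}
The parameters $n,k,m,L$ are positive integers with $k,m\le n$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. Unless defined otherwise, $\|\cdot\|$ is the Euclidean or the operator norm.

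\begin{theorem}\label{thm:lower}
Let $\HH$ be any family of $L$ real $m\times n$ matrices. If $m<k$, then $\alpha_k(\HH)=\infty$. If $m\ge k$, then
\begin{equation}\label{eq:lower}
1+\alpha_k(\HH)\;\ge\;\max\left\{\sqrt{\frac{n}{mL}},\;\;10^{-4}\Big(\frac nk\Big)^{k/(8m)}L^{-3/(2k)}\right\}.
\end{equation}
\end{theorem}

The case $m<k$ and the first term of \eqref{eq:lower} follow from classical arguments. The second term is new. Its main feature is that $L$ enters only through $L^{1/k}$.

The hard distributions are perturbed mixtures of Gaussians with well-separated sparse centers. The difficulty is to make all $L$ images agree exactly. The operators may be exponentially many and arbitrarily close to one another, so a small mismatch under each of them need not admit a small common correction. The proof avoids this by working modulo the polynomials that vanish on all the row spaces. The dimension of that quotient can be bounded regardless of the angles between the row spaces. Details are given in Appendix~\ref{app:lower}.

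\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. If $k\ge\log n$ and $72k\le m\le n$, then for every $L$ there is a family $\HH$ of $L$ real $m\times n$ matrices with
\begin{equation}\label{eq:upper}
\alpha_k(\HH)\;\le\;C\left(1+\sqrt{\frac{n}{mL}}\right)\left(1+\Big(\frac nk\Big)^{96k/m}L^{-c/k}\right).
\end{equation}
\end{theorem}

The construction imitates an adaptive procedure. That procedure hashes the coordinates into many buckets, selects $4k$ buckets according to their energy, and measures only those, which suppresses most of the tail. In the ambient setting the operator is chosen independently of the object, so the selection cannot be performed. However, the \emph{probability} of each selection is close to a signed sum of functions of four linear measurements. This is enough to compute expectations under the object distribution. The proof is in Appendix~\ref{app:upper}.

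\section{Results}\label{sec:results}

Let $m_K(n,k,L)$ be the least $m$ for which some family of $L$ operators with $m$ rows has $\alpha_k(\HH)\le K$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that, for every $K\ge K_0$, all $\log n\le k\le n$ and all $L\ge1$,
\begin{equation}
m_K(n,k,L)\;\asymp\;k+\frac nL+\frac{k^2\log(n/k)}{k+\log L}.
\end{equation}
The implied constants depend only on $K$.
\end{theorem}

Appendix~\ref{app:main} derives this from the two bounds. Table~\ref{tab:regimes} lists the four resulting regimes.

\begin{table}[h]
\centering
\caption{Measurements per object needed for bounded amplification, for $\log n\le k\le n/3$ and $\Lambda=\log(n/k)$.}
\label{tab:regimes}
\vspace{4pt}
\begin{tabular}{@{}ll@{}}
\toprule
Number of operators & Order of $m_K$\\ \midrule
$1\le L\le n/(k\Lambda)$ & $n/L$\\
$n/(k\Lambda)\le L\le e^k$ & $k\Lambda$\\
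$e^k\le L\le (n/k)^k$ & $k^2\Lambda/\log L$\\
$L\ge(n/k)^k$ & $k$\\ \bottomrule
\end{tabular}
\end{table}

The two costs of \eqref{eq:source} thus behave very differently. The factor $\|H\|_2$, which has order $\sqrt{n/m}$ for a Gaussian RIP matrix, is unavoidable with one operator and disappears with about $n/m$ operators. The RIP measurement count, in contrast, stays optimal in order until $\log L$ is much larger than $k$.

The last two regimes separate the learning of a distribution from the reconstruction of its samples. Reconstructing an arbitrary object to within a constant multiple of its tail takes $\Omega(k\Lambda)$ measurements whenever the operator is drawn independently of the object, however many operators there are \citep{doba,pw}. If $\Lambda\to\infty$ and $(\log L)/k\to\infty$, the distribution needs only $o(k\Lambda)$. For example, $m$ and $\log L$ can both be of order $k\sqrt\Lambda$.

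\section{Discussion and conclusion}\label{sec:discussion}

Definition~\ref{def:alpha} is a distributional form of the instance optimality of \citet{cdd}, and the term $\sqrt{n/(mL)}$ is their obstruction applied to the stacked operators. The closest multi-operator results are those of \citet{tachella}, which concern exactly low-dimensional models. The third term of Theorem~\ref{thm:main} has no counterpart there. Quantitative Cram\'er--Wold theorems \citep{bg,nws,chol} address a different question: they bound the effect of errors in infinitely many one-dimensional projections, without a sparsity assumption.

Several ingredients of the proofs are borrowed. Polynomials vanishing on the observed directions are a standard source of measures with equal projections \citep{bmr}, and counting ridge polynomials is a standard tool in ridge approximation \citep{maiorov}. The polynomial norm is that of \citet{bbem}. Hashing the coordinates and re-measuring the heavy buckets comes from adaptive sparse recovery \citep{ipw}, and randomizing the column signs of an RIP matrix follows \citet{kw}. To our knowledge, the new steps are the use of these polynomial estimates to match compressible distributions exactly, and the signed simulation of adaptive selection by fixed operators.

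The results have limits. The tail is Euclidean, as in the compressibility assumption of \citet{kelkar} and in the proof of \eqref{eq:source}. The upper bound therefore holds under their $\ell_1$ constraint as well, but the lower bound does not rule out guarantees stated in terms of $\ell_1$ tails. Redundant transforms such as the discrete gradient are not treated. The operators of Theorem~\ref{thm:upper} are freely designed, and no claim is made about sample size or computation. The constants are not optimized, so the bounds describe scaling rather than thresholds at a given image size.

\appendix
\section{Theoretical analysis for Sections \ref{sec:approach} and \ref{sec:results}}

We use throughout that $W_1(p\,\|\,q)$ is the supremum of $\int\psi\,d(p-q)$ over 1-Lipschitz functions $\psi$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Notation.}
A finite signed measure is called \emph{invisible} if its image under every $H_\ell$ is zero. Equivalently, its Fourier transform vanishes on the union $Z$ of the row spaces. Invisible measures have total mass zero, and they form a linear space that is closed under convolution with finite measures. We write $\mu\equiv\mu'$ if $\mu-\mu'$ is invisible, and we identify integrable functions with measures.

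\paragraph{The classical parts.}
If $m<k$, choose nonzero $\vv_\ell\in\ker H_\ell$ supported on the first $k$ coordinates. The convolution of the $L$ measures $\delta_{\mathbf 0}-\delta_{\vv_\ell}$ is invisible and supported on $\Sp_k$. It is nonzero, because its Fourier transform is a product of nonzero analytic functions. Its normalized positive and negative parts show that $\alpha_k(\HH)=\infty$.

The first term of \eqref{eq:lower} needs proof only when $mL<n$. Let $P$ be the orthogonal projection onto the sum of the row spaces. Some $j$ has $P_{jj}\le mL/n$. The point masses at $\ee_j$ and $P\ee_j$ have the same images. Their distance is $\sqrt{1-P_{jj}}$, and their tails sum to at most $\sqrt{P_{jj}}$. Hence $1+\alpha_k(\HH)^2\ge n/(mL)$.

\paragraph{Setup for the second term.}
Assume $m\ge k$ and let $T=\lfloor n/k\rfloor\ge n/(2k)$. It suffices to show
\begin{equation}\label{eq:rho}
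1+\alpha_k(\HH)\ge\rho/3,\qquad\text{where }\rho=\tfrac1{2000}\,T^{k/(8m)}L^{-3/(2k)},
\end{equation}
because $6000\cdot2^{1/8}<10^4$. We may assume $\rho\ge3$. By using distributions supported on the first $kT$ coordinates, we may also assume $n=kT$; the condition $m\le n$ is not used below. Split $[n]$ into $k$ blocks of size $T$. A \emph{transversal} is a set $X\subset[n]$ with exactly one element in each block.

Let $\I$ be the ideal of real polynomials in $\xi\in\R^n$ that vanish on $Z$. It is homogeneous, since $Z$ is a cone. Restricting polynomials to the $L$ row spaces shows that, modulo $\I$,
\begin{equation}\label{eq:dim}
\dim\{\text{forms of degree }d\}\le L\binom{m+d-1}{d},\qquad
\dim\{\text{polynomials of degree}\le d\}\le L\binom{m+d}{m}.
\end{equation}
Let $\varphi$ be the standard Gaussian density on $\R^n$. The Fourier transform of $Q(\partial)\varphi$ is $Q(i\xi)e^{-\|\xi\|^2/2}$, so $Q(\partial)\varphi$ is invisible for every $Q\in\I$.

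For $Q=\sum_\gamma Q_\gamma\xi^\gamma$, put $\|Q\|^2=\sum_\gamma\gamma!\,Q_\gamma^2$. Orthogonality of the Hermite polynomials gives $\int(Q(\partial)\varphi)^2/\varphi=\|Q\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hermite}
\int|Q(\partial)\varphi|\,d\x\le\|Q\|,\qquad \int\|\x\|\,|Q(\partial)\varphi|\,d\x\le\sqrt n\,\|Q\|.
\end{equation}
For a form $Q$ of degree $d$, define
\[
[Q]=\min\big\{\|Q'\|/\sqrt{d!}\;:\;Q'\text{ a form of degree }d\text{ (possibly zero)},\ Q-Q'\in\I\big\}.
\]
The number $\|Q'\|/\sqrt{d!}$ is the Frobenius norm of the symmetric tensor of $Q'$. The tensor of a product is the symmetrization of the tensor product, and symmetrization is an orthogonal projection. Since $\I$ is an ideal, it follows that
\begin{equation}\label{eq:submult}
[Q_1Q_2]\le[Q_1]\,[Q_2].
\end{equation}

Two lemmas are needed. The first says that monomials on a typical transversal are small modulo $\I$. The second deduces that the corresponding Gaussians lie close to a space of small dimension, modulo invisible measures. Put
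\[
a=4L^{1/(2k)},\qquad \beta=\frac1k\sqrt{\frac{2m}{T}} .
\]

\begin{lemma}\label{lem:good}
At least half of all transversals $X$ are \emph{good}, in the sense that
\[
[\xi^\gamma]\le a^{ks}\beta^{|\gamma|}\qquad\text{for all integers } s\ge1\text{ and all }\gamma\in\{0,\dots,s\}^X .
\]
\end{lemma}

\begin{proof}
Fix $j\le k$. The monomials $\xi^J=\prod_{u\in J}\xi_u$ with $|J|=j$ are orthonormal. The number $j!\,[\xi^J]^2$ is the squared norm of the projection of $\xi^J$ onto the orthogonal complement of $\I$ among forms of degree $j$. These squared norms sum to at most the dimension of that complement. By \eqref{eq:dim} and $j\le m$,
\[
\sum_{|J|=j}[\xi^J]^2\le\frac{L}{j!}\binom{m+j-1}{j}\le\frac{L(2m)^j}{(j!)^2}.
\]
A uniformly random transversal contains $J$ with probability at most $T^{-|J|}$. Therefore
\[
\E_X\sum_{J\subset X}\beta^{-2|J|}[\xi^J]^2\le L\sum_{j=0}^k\frac{k^{2j}}{(j!)^2}\le Le^{2k}.
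\]
By Markov's inequality, the sum is at most $2Le^{2k}\le a^{2k}$ for at least half of the transversals. For these, $[\xi^J]\le a^k\beta^{|J|}$ for all $J\subset X$. Now write $\xi^\gamma=\prod_{t=1}^s\xi^{J_t}$ with $J_t=\{u:\gamma_u\ge t\}$, and apply \eqref{eq:submult}.
\end{proof}

From here on, set
\[
h=\rho\sqrt T,\qquad s=\lceil200a^4\rho^2m/k\rceil,\qquad \varphi_X(\x)=\varphi(\x-h\one_X).
\]
Let $\mathcal U$ be the span of the functions $\delta_{h\one_J}*Q(\partial)\varphi$, where $\deg Q\le ks$ and $J$ is a subset of some transversal with $|J|\le k/2$. There are at most $2^kT^{k/2}$ such sets $J$. By \eqref{eq:dim}, the dimension of $\mathcal U$ modulo invisible measures is at most
\[
N_0=2^kT^{k/2}L\binom{m+ks}{m}.
\]

\begin{lemma}\label{lem:split}
For every good $X$ there are $u_X\in\mathcal U$ and a Schwartz function $r_X$ such that
\[
\varphi_X\equiv u_X+r_X,\qquad\int|r_X|\le\frac1{100},\qquad\int\sigma_k\,|r_X|\le\frac{\sqrt n}{100}.
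\]
\end{lemma}

\begin{proof}
Let $\mathsf V_j$ be convolution with $\delta_{h\ee_j}$. Taylor's formula gives $\mathsf V_j=\mathsf P_j+\mathsf R_j$, where
\[
\mathsf P_j=\sum_{t<s}\frac{(-h\partial_j)^t}{t!},\qquad \mathsf R_j=\lambda_j*\frac{(-h\partial_j)^s}{s!}.
\]
Here $\lambda_j$ is the law of $\theta h\ee_j$, with $\theta$ having density $s(1-\theta)^{s-1}$ on $[0,1]$. These operators commute, so
\[
\varphi_X=\sum_{S\subset X}\;\prod_{j\in S}\mathsf R_j\prod_{j\in X\setminus S}\mathsf P_j\;\varphi .
\]
Let $u_X$ be the sum of the terms with $|S|\le k/2$. Substituting $\mathsf R_j=\mathsf V_j-\mathsf P_j$ shows that $u_X\in\mathcal U$.

The remaining terms add up to
\[
\sum_\gamma\frac{(-h)^{|\gamma|}}{\gamma!}\;\lambda_\gamma*\partial^\gamma\varphi .
\]
This sum runs over those $\gamma\in\{0,\dots,s\}^X$ with more than $k/2$ entries equal to $s$. The measure $\lambda_\gamma$ is the convolution of the $\lambda_j$ with $\gamma_j=s$, which is a probability measure on $\Sp_k$. Every such $\gamma$ has degree $d=|\gamma|>ks/2$. Lemma~\ref{lem:good} thus provides a form $Q^\gamma$ with
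\[
Q^\gamma-\xi^\gamma\in\I,\qquad \|Q^\gamma\|\le(a^2\beta)^d\sqrt{d!}.
\]
Define $r_X$ by replacing each $\partial^\gamma$ in the sum with $Q^\gamma(\partial)$. Then $\varphi_X\equiv u_X+r_X$.

We have $\sigma_k(\x+\y)\le\|\x\|$ for $\y\in\Sp_k$. By \eqref{eq:hermite}, both estimates therefore follow once $\sum_\gamma h^{|\gamma|}\|Q^\gamma\|/\gamma!\le1/100$ is shown. Over all multi-indices on $X$ of degree $d$, the sum of $1/\gamma!$ is $k^d/d!$. Also $hk\beta=\rho\sqrt{2m}$ and $d!\ge(d/e)^d$. Hence
\[
\sum_\gamma\frac{h^{|\gamma|}}{\gamma!}\|Q^\gamma\|
\le\sum_{d>ks/2}\frac{(a^2\rho\sqrt{2m})^d}{\sqrt{d!}}
\le\sum_{d>ks/2}\Big(\frac{2e\,a^4\rho^2m}{d}\Big)^{d/2}
\le\sum_{d>100}4^{-d}<\frac1{100},
\]
where the third inequality uses $ks/2\ge100a^4\rho^2m$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:rho}]
At most $2^kT^{k/4}$ transversals differ from a given one in at most $k/4$ blocks. Greedy selection therefore gives a set $\mathcal X$ of at least $T^{3k/4}/2^{k+1}$ good transversals, any two of which differ in more than $k/4$ blocks. Their centers $h\one_X$ are at mutual distance at least $d_0=\rho\sqrt{n/2}$.

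Since $k\le m$, we have $\binom{m+ks}{m}\le(e(1+ks/m))^m\le(550a^4\rho^2)^m$ and $6\cdot4^kL\le(24L^{1/k})^m$. With $a^4=256L^{2/k}$, this yields
\[
6\cdot4^kL\binom{m+ks}{m}\le\big(2000^2L^{3/k}\rho^2\big)^m=T^{k/4}.
\]
Consequently $|\mathcal X|\ge3N_0>N_0+1$. By linear dependence, there are real numbers $(c_X)_{X\in\mathcal X}$ with
\[
\sum_Xc_Xu_X\equiv0,\qquad\sum_Xc_X=0,\qquad\sum_X|c_X|=2 .
\]
Let $r=\sum_Xc_Xr_X$. With superscripts denoting positive and negative parts, define
\[
\mu_1=\sum_Xc_X^+\varphi_X+r^-,\qquad\mu_2=\sum_Xc_X^-\varphi_X+r^+ .
\]
The difference $\mu_1-\mu_2=\sum_Xc_X(\varphi_X-r_X)$ is invisible by Lemma~\ref{lem:split}. So $\mu_1$ and $\mu_2$ have equal mass, and dividing by it gives distributions $p\sim_\HH q$ with finite first moments. Since $\int\sigma_k\varphi_X\le\sqrt n$,
\[
\int\sigma_k\,d(\mu_1+\mu_2)\le2.02\sqrt n .
\]
Let $\psi(\x)$ be the distance from $\x$ to $\{h\one_X:c_X<0\}$, truncated at $d_0$. This function is 1-Lipschitz. It equals $d_0$ at the centers with $c_X>0$ and vanishes at those with $c_X<0$. Therefore
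\[
\int\psi\,d(\mu_1-\mu_2)\ge d_0-2\sqrt n-d_0\int|r|\ge\big(0.98\rho/\sqrt2-2\big)\sqrt n .
\]
The common mass cancels in the ratio, so $\alpha_k(\HH)\ge(0.98\rho/\sqrt2-2)/2.02\ge\rho/3-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Operators may be repeated or padded with zero rows, so it suffices to use at most $L$ operators with at most $m$ rows. We first give a criterion for bounded amplification and three lemmas, and then assemble the family.

\paragraph{A criterion.}
Suppose that for every 1-Lipschitz $\psi$ and every $\varepsilon>0$ there is a function $\Psi(\x)=\sum_\ell\psi_\ell(H_\ell\x)$, with Borel $\psi_\ell$ and summands of at most linear growth, such that
\begin{equation}\label{eq:criterion}
|\psi(\x)-\Psi(\x)|\le K\sigma_k(\x)+\varepsilon\qquad\text{for all }\x .
\end{equation}
Then $\alpha_k(\HH)\le K$, because $\int\Psi\,d(p-q)=0$ whenever $p\sim_\HH q$.

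\paragraph{Notation.}
Let $m_0=\lfloor m/3\rfloor$, so that $m_0\ge24k$, $m_0\ge m/4$ and $2m_0+4\le m$. Put
\[
\kappa=11(n/k)^{24k/m_0}\le11\min\{n,\,(n/k)^{96k/m}\}.
\]
Split $[n]$ into $b=\lceil n/m_0\rceil$ groups of size at most $m_0$.

\begin{lemma}\label{lem:G}
There is $G\in\R^{m_0\times n}$ such that $\|\vv\|\le\kappa\|G\vv\|$ for all $\vv\in\Sp_{12k}$, and such that the columns in each group form a matrix of norm at most $4$.
\end{lemma}

\begin{proof}
Let $A$ be an $m_0\times r$ standard Gaussian matrix. If $m_0-r\ge4$ and $t\ge1$, then $\|A^+\|\ge e\sqrt{m_0}\,t/(m_0-r+1)$ with probability at most $t^{-(m_0-r+1)}$ \citep[Proposition~10.4]{hmt}. For $t\ge0$, we have $\|A\|>\sqrt{m_0}+\sqrt r+t$ with probability at most $e^{-t^2/2}$ \citep[Theorem~II.13]{ds}.

Take $G$ with independent $\mathcal N(0,1/m_0)$ entries. Apply the first bound with $r=12k\le m_0/2$ and $t=2(en/r)^{2r/m_0}$ to each of the at most $(en/r)^r$ sets of $r$ columns. Except with probability $2^{-m_0/2}$, all of these submatrices have full column rank and pseudoinverses of norm at most $2et\le\kappa$. By the second bound, some group has norm above $4$ with probability at most $ne^{-2m_0}$. Since $n\le e^k$, the two probabilities sum to less than one.
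\end{proof}

For a diagonal sign matrix $D$ and $j\le6k$, let $\Delta_j^D(\z)$ minimize $\|GD(\z-\vv)\|$ over $\vv\in\Sp_j$. Ties are broken by a fixed ordering of the supports, so that $\Delta_j^D(\z)$ is a Borel function of $GD\z$. Lemma~\ref{lem:G} and minimality give
\begin{equation}\label{eq:decoder}
\|\Delta_j^D(\z)-\vv\|\le2\kappa\|GD(\z-\vv)\|\le8\kappa\sqrt n\,\|\z-\vv\|\qquad\text{for all }\vv\in\Sp_j .
\end{equation}

Let $M$ be a power of two. Distribute the groups among $M$ possibly empty classes, with at most $\lceil b/M\rceil$ groups in each. Let $D_l$ multiply the coordinates in class $u$ by the $(l,u)$ entry of a Hadamard matrix of order $M$. The cross terms between classes cancel on averaging, so $\frac1M\sum_l\|GD_l\y\|^2\le16\lceil b/M\rceil\|\y\|^2$ for every $\y$. Taking $\vv$ in \eqref{eq:decoder} to be a best $6k$-term approximation of $\z$, we obtain
\begin{equation}\label{eq:masks}
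\frac1M\sum_{l=1}^M\|\z-\Delta_{6k}^{D_l}(\z)\|\le9\kappa\sqrt{\lceil b/M\rceil}\;\sigma_{6k}(\z).
\end{equation}

This already gives a first family. Take $L/2<M\le L$, the operators $GD_l$, and $\Psi(\x)=\frac1M\sum_l\psi(\Delta_{6k}^{D_l}(\x))$. Since $b\le8n/m$, the criterion yields
\begin{equation}\label{eq:few}
\alpha_k(\HH)\le36\kappa\big(1+\sqrt{n/(mL)}\big).
\end{equation}

\paragraph{Selecting buckets.}
Let $R\ge8k$ be an integer. There is a family of at most $4n^2$ maps $\chi:[n]\to[R]$ in which any two distinct coordinates collide with probability at most $1/R$ \citep{cw}. Draw $\chi$ uniformly from it. For $S\subset[R]$, let $\z[S]$ be $\z$ with the coordinates outside $\chi^{-1}(S)$ set to zero. Fix $\eta>0$ and define the additive weights
\[
w(S)=\|\z[S]\|^2+\eta^2|S|,\qquad w_j=w(\{j\}).
\]
Give the buckets independent exponential clocks with rates $w_j$, and let $S$ consist of the first $4k$ buckets to ring. This is the usual description of weighted sampling without replacement.

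\begin{lemma}\label{lem:select}
For every $\z$, with expectations taken over $\chi$ and $S$,
\[
\E\|\z[S^c]\|\le\sqrt2\,\sigma_{2k}(\z)+\eta\sqrt{2R},\qquad
\E\,\sigma_{6k}(\z[S])\le(4k/R)^{1/4}\sigma_{2k}(\z).
\]
\end{lemma}

\begin{proof}
Let $J$ index the $2k$ largest entries of $\z$ in magnitude, and let $\y$ be $\z$ with these entries set to zero. Then $\|\y\|=\sigma_{2k}(\z)$.

Fix $\chi$. Call a bucket heavy if it lies in $\chi(J)$, and light otherwise. The light buckets have total weight $t\le\|\y\|^2+R\eta^2$. If a heavy bucket $j$ is not selected, then at least $2k$ light buckets ring before it. The expected number of light buckets that do so is $\sum_{i\text{ light}}w_i/(w_i+w_j)\le t/w_j$. Markov's inequality gives $w_j\Pr(j\notin S)\le t/(2k)$. There are at most $2k$ heavy buckets, so $\E\|\z[S^c]\|^2\le\E\,w(S^c)\le2t$. This proves the first claim.

Let $s_j=\|\y[\{j\}]\|^2$. Let $\bar s_j$ be $s_j$ minus the largest squared entry of $\y[\{j\}]$. Then
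\[
\bar s_j^{\,2}\le s_j\bar s_j\le s_j^2-\sum_{\chi(u)=j}y_u^4=\sum_{u\ne u',\ \chi(u)=\chi(u')=j}y_u^2y_{u'}^2 ,
\]
and hence $\E\sum_j\bar s_j^{\,2}\le\|\y\|^4/R$. Approximate $\z[S]$ by keeping its entries on $J$ and the largest entry of $\y$ in each selected bucket. For every outcome $S$, this gives
\[
\sigma_{6k}(\z[S])^4\le\Big(\sum_{j\in S}\bar s_j\Big)^2\le4k\sum_{j\in[R]}\bar s_j^{\,2}.
\]
Jensen's inequality gives the second claim.
\end{proof}

Given $\chi$, let $\pi_S$ be the probability of selecting a particular set $S$ of size $4k$. This is the event that no clock in $S$ rings after the first clock in $S^c$. For $S'\subset S$, all clocks in $S'$ do so with probability $w(S^c)/(w(S^c)+w(S'))$. By inclusion--exclusion,
\begin{equation}\label{eq:pi}
\pi_S=\sum_{S'\subset S}(-1)^{|S'|}\frac{w(S^c)}{w(S^c)+w(S')}.
\end{equation}
The next lemma approximates each of these ratios by an average of functions of four linear measurements.

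\begin{lemma}\label{lem:ratio}
There is an absolute constant $C_0$ such that, for every $\delta\in(0,1)$, there are $N\le C_0n^2/\delta^2$ pairs $\Gamma_i,\Gamma_i'\in\R^{2\times(n+1)}$ satisfying
\[
\left|\frac1N\sum_{i=1}^N\one\big\{\|\Gamma_i\vv\|>\|\Gamma_i'\vv'\|\big\}-\frac{\|\vv\|^2}{\|\vv\|^2+\|\vv'\|^2}\right|\le\delta
\]
for all $\vv,\vv'\in\R^{n+1}$ with $\vv\neq\mathbf 0$.
\end{lemma}

\begin{proof}
For independent standard Gaussian $\Gamma,\Gamma'$, the variables $\|\Gamma\vv\|^2$ and $\|\Gamma'\vv'\|^2$ are independent exponentials with means $2\|\vv\|^2$ and $2\|\vv'\|^2$. The ratio is thus the probability of the indicated event. These events are homogeneous halfspaces in the variables $(\Gamma^\top\Gamma,\Gamma'^\top\Gamma')$, so their VC dimension is at most $V=2(n+1)^2$. For $N$ independent samples, the expected uniform deviation of frequencies from probabilities is $O(\sqrt{V/N})$ \citep[Theorem~8.3.23]{vershynin}. Some sample does at least as well as this expectation.
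\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We construct a second family. Take a power of two $M$ with $b\le M\le2n$, so that $\lceil b/M\rceil=1$ in \eqref{eq:masks}. Given $\x$, put
\[
\x_0=\Delta_k^I(\x),\qquad\z=\x-\x_0,\qquad\hat\z_{\chi,S,l}=\Delta_{6k}^{D_l}(\z[S]).
\]
Then $\sigma_{2k}(\z)\le\sigma_k(\x)$, and \eqref{eq:decoder} gives $\|\z\|\le9\kappa\sqrt n\,\sigma_k(\x)$. A second use of \eqref{eq:decoder}, with $\vv=\mathbf 0$, shows that for every $\chi,S,l$,
\begin{equation}\label{eq:crude}
\|\hat\z_{\chi,S,l}\|\le72\kappa^2n\,\sigma_k(\x)\le10^4n^3\sigma_k(\x).
\end{equation}

Let $B=2^{4k}\binom R{4k}$ be the number of pairs $S'\subset S\subset[R]$ with $|S|=4k$, and let $\delta=1/(10^4n^3B)$. Define $\tilde\pi_S$ by replacing each ratio in \eqref{eq:pi} with the average from Lemma~\ref{lem:ratio}, evaluated at
\[
\vv=\big(\z[S^c],\,\eta\sqrt{|S^c|}\big),\qquad\vv'=\big(\z[S'],\,\eta\sqrt{|S'|}\big).
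\]
Then $\sum_S|\tilde\pi_S-\pi_S|\le B\delta$ for every $\chi$. For a 1-Lipschitz $\psi$, and with $l$ uniform on $[M]$, set
\[
\Psi(\x)=\psi(\x_0)+\E_{\chi,l}\sum_{|S|=4k}\tilde\pi_S\,\big[\psi(\x_0+\hat\z_{\chi,S,l})-\psi(\x_0)\big].
\]

\emph{The operators.} Recall that $\x_0$ is a function of $G\x$. After $\tilde\pi_S$ is expanded, each summand of $\Psi$ is therefore a Borel function of one of the linear maps
\[
\x\mapsto\big(G\x,\;GD_l\,\x[S],\;\Gamma_i(\x[S^c],0),\;\Gamma_i'(\x[S'],0)\big),
\]
indexed by $(\chi,l,S,S',i)$. The summands have at most linear growth by \eqref{eq:decoder}. The maps have $2m_0+4\le m$ rows and do not depend on $\psi$ or $\eta$. Their number is at most $4n^2\cdot2n\cdot BN=O(n^{11}B^3)$. Now $n\le e^k$, $B\le(eR/(2k))^{4k}$ and $R/k\ge8$. Hence this number is at most $(R/k)^{C_1k}$ for an absolute constant $C_1$.

\emph{The error.} By \eqref{eq:crude} and the choice of $\delta$, replacing $\tilde\pi_S$ with $\pi_S$ changes $\Psi(\x)$ by at most $\sigma_k(\x)$. Since $\sum_S\pi_S=1$, the result of this replacement is $\E_{\chi,S,l}\,\psi(\x_0+\hat\z_{\chi,S,l})$. By \eqref{eq:masks}, it differs from $\psi(\x)$ by at most
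\[
\E\|\z-\hat\z_{\chi,S,l}\|\le\E\|\z[S^c]\|+9\kappa\,\E\,\sigma_{6k}(\z[S]).
\]
Lemma~\ref{lem:select} now gives \eqref{eq:criterion} with $\varepsilon=\eta\sqrt{2R}$, which can be made arbitrarily small. Thus the second family satisfies
\begin{equation}\label{eq:many}
\alpha_k(\HH)\le3+9\kappa(4k/R)^{1/4}.
\end{equation}

\emph{Choice of family.} Let $A=L^{1/(C_1k)}$. If $A\ge8$, take $R=k\lfloor A\rfloor$. The second family then has at most $L$ members, and \eqref{eq:many} is at most $3+9\kappa(8/A)^{1/4}$. If $A<8$, use the first family, and note that $\kappa\le\kappa(8/A)^{1/4}$ in \eqref{eq:few}. In both cases \eqref{eq:upper} holds with $c=1/(4C_1)$ and an absolute constant $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $\Lambda=\log(n/k)$. The identity operator has amplification factor zero, so $m_K\le n$.

Suppose that a family with $m\le n$ rows has $\alpha_k(\HH)\le K$. Theorem~\ref{thm:lower} gives $m\ge k$, $m\ge n/((1+K)^2L)$, and
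\[
\frac{k\Lambda}{8m}\le\log\big(10^4(1+K)\big)+\frac{3\log L}{2k}\le\log\big(10^4(1+K)\big)\,\frac{k+\log L}{k}.
\]
These three inequalities give the three terms of the lower bound.

Conversely, with $c,C$ from Theorem~\ref{thm:upper}, let
\[
m=\Big\lceil72k+\frac nL+\frac{96}{c}\cdot\frac{k^2\Lambda}{k+\log L}\Big\rceil .
\]
If $m>n$, then $m_K\le n<m$. Otherwise Theorem~\ref{thm:upper} applies, with $n/(mL)\le1$ and $(n/k)^{96k/m}L^{-c/k}\le e^c$. It gives a family with $\alpha_k(\HH)\le K_0:=2C(1+e^c)$, so again $m_K\le m$.
\end{proof}

\end{document}
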